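# WHEN DOES THE POWER PENALTY EQUATION INHERIT UNIQUE SOLVABILITY OVER SYMMETRIC CONES?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M$ be a Z-transformation on a Euclidean Jordan algebra whose linear complementarity problem has exactly one solution for every $q$. We ask whether the power penalty equation $Mx+\mu(x^+)^{1/k}=q$ must have the same property, and we determine all cones and exponents for which it must. On the nonnegative orthant every $k>0$ works. On any other symmetric cone, uniqueness is inherited for all such $M$ if and only if $k\le 1/2$ and the cone is a product of at most two second-order cones and a (possibly trivial) orthant. In all remaining cases there is a counterexample whose complementarity problem has a globally Lipschitz solution map.

**Key words:** *symmetric cone, power penalty equation, Z-transformation, globally uniquely solvable property, second-order cone*

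**Mathematics Subject Classification:** *90C33, 17C20, 15B48*

## 1 Introduction

The power penalty method replaces a linear complementarity problem over a symmetric cone (SCLCP) by the equation
$$Mx+\mu(x^+)^{1/k}=q,$$
whose solution, with its sign reversed, approximates that of the SCLCP for large $\mu$. Wang and Yang [13] analyzed the method on the orthant, and Zhai, Li, Meng, Kong and Tao [15] carried it over to simple Euclidean Jordan algebras. For a strongly monotone Z-transformation $M$, Theorem 3.5 of [15] states that (i) the SCLCP and (ii) the penalized equation are uniquely solvable for every $q$. For second-order cones, the method and its smoothed versions have been studied under positive definiteness or a uniform Cartesian P-type condition, see [6, 7, 9].

Statement (i), known as the GUS property, can hold far beyond the monotone case; see [3, 4, 14]. Statement (ii) is obtained in [15] from monotonicity, independently of (i). We ask whether (i) implies (ii) for Z-transformations. On the orthant it does. There (i) says that $M$ is a nonsingular M-matrix, and (ii) belongs to the classical theory of a matrix plus a diagonal increasing map, going back to Sandberg and Willson [10]. We have not found the question considered for any other symmetric cone.

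In this paper we answer it for all symmetric cones. The table shows when (i) implies (ii) for every Z-transformation (Theorem 3.10). Factors of rank one play no role.

| Simple factors of rank at least two | Exponents for which (i) implies (ii) |
|---|---|
| none | all $k>0$ |
| one or two, each of rank two | exactly $k\le 1/2$ |
| three or more, each of rank two | none |
| at least one of rank three or more | none |

The positive result needs no monotonicity. It rests on a stability theorem for products of second-order cones: a Z-transformation with the GUS property remains positive stable when any positive semidefinite Lyapunov transformation $L_a$ is added. The negative results show that the exponents $k>1$, favored in [13, 15] for their fast convergence, can produce several penalized solutions on every nonpolyhedral symmetric cone.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

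We refer to [2] for the following facts. Let $V$ be a Euclidean Jordan algebra with unit $e$, trace inner product and cone of squares $K$. We write $x\ge0$ for $x\in K$ and $x>0$ for $x\in\operatorname{int}K$. Every $x$ has a spectral decomposition $x=\sum\lambda_ic_i$, which gives $x=x^+-x^-$. Also $-\|x\|e\le x\le\|x\|e$.

The algebra is a product of simple factors. A factor of rank one is $\mathbb R$. A factor of rank two has a second-order cone of dimension at least three as its cone. In such a factor, the nonzero boundary points of the cone are the positive multiples of primitive idempotents, and any two elements lie in a unital subalgebra isomorphic to $\mathcal S^2$. By the classification, a simple algebra of rank $r$ contains a unital subalgebra isomorphic to $\mathcal S^r$, the real symmetric $r\times r$ matrices.

We use the operators
$$L_ax=a\circ x,\qquad P(a)=2L_a^2-L_{a^2},\qquad (a\otimes b)x=\langle b,x\rangle a .$$
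On the Peirce space $V_{ij}$ of a frame of $a=\sum a_ic_i$, the first two act as $(a_i+a_j)/2$ and $a_ia_j$. For $w>0$, $P(w)$ is a positive definite automorphism of $K$. For an idempotent $c\neq0$, $P(c)$ is the orthogonal projection onto the subalgebra $V_c=\{x:c\circ x=x\}$. We put $M_c=P(c)M|_{V_c}$.

A linear map $M$ is a *Z-transformation* if
$$x,y\in K,\quad\langle x,y\rangle=0\quad\Longrightarrow\quad\langle Mx,y\rangle\le0 .$$
This property passes to $M^T$, to $M_c$, to $M+L_a$ for any $a$, and to $M-\Phi$ whenever $\Phi(K)\subset K$. Let $\tau(M)$ be the least real part of an eigenvalue of $M$. We call $M$ *positive stable* if $\tau(M)>0$; in that case $\det M>0$.

**Theorem 2.1** ([11], [5])**.** *Let $M$ be a Z-transformation. Then $\tau(M)$ is an eigenvalue of $M$ with an eigenvector in $K$. Moreover, the following are equivalent: $M$ is positive stable; $Md>0$ for some $d>0$; $M$ is invertible and $M^{-1}(K)\subset K$.*

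**Lemma 2.2.** *A Z-transformation $M$ on a product $U\times W$ is positive stable if and only if $M_{WW}$ and the Schur complement $S=M_{UU}-M_{UW}M_{WW}^{-1}M_{WU}$ are positive stable. In that case $S$ is a Z-transformation.*

*Proof.* The diagonal blocks are Z-transformations, and $-M_{UW}$, $-M_{WU}$ preserve the cones. Hence $S$ is a Z-transformation whenever $M_{WW}$ is positive stable. If $d>0$ and $Md>0$, then $M_{WW}d_W>0$ and
$$Sd_U=(Md)_U-M_{UW}M_{WW}^{-1}(Md)_W>0 .$$
Conversely, if $M_{WW}^{-1}$ and $S^{-1}$ preserve the cones, so does $M^{-1}$ by the block inversion formula. □

### 2.2 Nonlinear Penalized Equation

The problem SCLCP$(M,q)$ is to find $x$ with
$$x\in K,\qquad y=Mx+q\in K,\qquad\langle x,y\rangle=0. \tag{2.1}$$
We say that $M$ has the *GUS property* if (2.1) has exactly one solution for every $q$. Equivalently, the normal map $z\mapsto Mz^+-z^-$ is bijective. By invariance of domain, the solution is then continuous in $q$.

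For $\mu,k>0$ put $\alpha=1/k$, $\varphi(t)=\mu(t^+)^\alpha$ and $f(x)=\mu(x^+)^\alpha$. The penalized equation of [15] is
$$F(x):=Mx+f(x)=q. \tag{2.2}$$
If $\varphi$ is $C^1$ near the eigenvalues of $x$, then $f$ is $C^1$ near $x$, and $f'(x)$ acts on $V_{ij}$ as multiplication by
$$d_{ij}=\frac{\varphi(\lambda_i)-\varphi(\lambda_j)}{\lambda_i-\lambda_j}\qquad\big(d_{ij}=\varphi'(\lambda_i)\text{ if }\lambda_i=\lambda_j\big), \tag{2.3}$$
see [8, 12]. This applies at every invertible $x$, and at every $x$ when $\alpha>1$.

The counterexamples will rely on two tests, one for (2.2) and one for (2.1).

**Lemma 2.3.** *If $\det M>0$ and $\det(M+f'(x))<0$ at some invertible $x$, then $F$ is not injective.*

*Proof.* A continuous injection of $V$ into itself has the same local degree at every point. The local degree of $F$ is $-1$ at $x$. It is $+1$ at $-e$, since $F=M$ on $-K$. □

Let $\mathcal R$ be the set of pairs $(h,g)\in V\times V$ whose components in each simple factor satisfy
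$$\langle h,g\rangle\le0,\qquad h>0\Rightarrow g\le0,\qquad h<0\Rightarrow g\ge0 .$$
This set is closed and invariant under multiplication by real scalars. We call $M$ *nonreversing* if $(h,Mh)\in\mathcal R$ only for $h=0$. By compactness of the unit sphere, the nonreversing transformations form an open set.

**Lemma 2.4.** *A nonreversing transformation has the GUS property, and the solution of (2.1) is a globally Lipschitz function of $q$.*

*Proof.* By compactness, $\|h\|+\|g\|\le C\|Mh-g\|$ on $\mathcal R$ for some $C$. For $z,w\in V$, the pair $(h,g)=(z^+-w^+,\,z^--w^-)$ lies in $\mathcal R$. Indeed, in each factor $\langle h,g\rangle=-\langle z^+,w^-\rangle-\langle w^+,z^-\rangle\le0$. If $h>0$, then $z^+>0$, so $z^-=0$ and $g\le0$. The case $h<0$ is symmetric.

Thus the normal map $\Psi$ satisfies $\|z-w\|\le C\|\Psi(z)-\Psi(w)\|$. Its range is therefore closed, and it is open by invariance of domain. So $\Psi$ is a bijection with a Lipschitz inverse. □

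## 3 Main Results

We begin with an example in which uniqueness is lost.

**Example 3.1.** On $\mathcal S^2$, let
$$M\begin{pmatrix}s&z\\z&t\end{pmatrix}=\begin{pmatrix}s&12z\\12z&t-24s\end{pmatrix}.$$
This is $12I$ minus a cone-preserving map, so it is a Z-transformation. For the displayed argument $H$ we have $\langle H,MH\rangle=s^2+t^2-24\det H$, so $M$ is not monotone. If $H\ne0$ and $\langle H,MH\rangle\le0$, then $H$ is definite, and $(MH)_{11}=s$ has the sign of $H$. Hence $M$ is nonreversing and has the GUS property. However, for $k=1$ and $\mu=2$,
$$F\begin{pmatrix}0&42\\42&0\end{pmatrix}=F\begin{pmatrix}14&39\\39&126\end{pmatrix}=\begin{pmatrix}42&546\\546&42\end{pmatrix}.$$
Theorem 3.6 will show that $F$ is bijective for this same $M$ whenever $k\le1/2$.

The next lemma collects what we need from the GUS property. Part (i) is a form of the automorphism invariance studied in [3].

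**Lemma 3.2.** *Let $M$ be a Z-transformation with the GUS property. Then*

(i) *$\det(M+P(w))>0$ for every $w>0$;*

(ii) *$\tau(M_c)\ge0$ for every idempotent $c\ne0$, and $\tau(M)>0$.*

*Proof.* (i) Suppose $(M+P(w))h=0$. Put $G=P(w^{1/2})$ and $z=Gh$. The complementary pairs $(G^{-1}z^+,Gz^-)$ and $(G^{-1}z^-,Gz^+)$ differ by $(h,Mh)$. They therefore solve (2.1) for the same $q$, and $h=0$. It follows that $\det(M+tP(w))$ never vanishes for $t>0$. It is positive for large $t$, hence for all $t>0$.

(ii) Suppose $\tau=\tau(M_c)<0$, and let $x\in K\cap V_c$ be a corresponding eigenvector. Let $c'$ be the sum of the spectral idempotents of $x$ with positive eigenvalue. Then $P(c')Mx=\tau x$.

We claim that $q_t=t(e-c')-Mx$ lies in $K$ for some large $t$. Otherwise there are unit vectors $z_t\in K$ with $\langle q_t,z_t\rangle<0$. A limit point $z$ as $t\to\infty$ satisfies $\langle e-c',z\rangle=0$ and $\langle Mx,z\rangle\ge0$. The first relation gives $z\in V_{c'}$, so $\langle Mx,z\rangle=\tau\langle x,z\rangle<0$, which is absurd. For such a $t$, both $0$ and $x$ solve SCLCP$(M,q_t)$, contradicting the GUS property.

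Finally, if $\tau(M)=0$, an eigenvector in $K$ would be a nonzero solution of SCLCP$(M,0)$. □

Existence and convergence hold on every symmetric cone, so that only uniqueness is in question.

**Theorem 3.3.** *Let $M$ be a Z-transformation with the GUS property, and let $k>0$. For each $\mu>0$, the map $F$ is proper and onto. Fix $q$, let $x^*$ solve (2.1), and let $x_\mu$ be any solution of (2.2). Then $-x_\mu\to x^*$ as $\mu\to\infty$. If the solution map of (2.1) is Lipschitz, then $\|x^*+x_\mu\|=O(\mu^{-k})$.*

*Proof.* Suppose $Mx+tf(x)=q$ with $0\le t\le1$. By Lemma 3.2 and Theorem 2.1, $x\le M^{-1}q$. So $\|x^+\|$ is bounded by a multiple of $\|q\|$, independently of $t$ and $\mu$. For fixed $\mu$ this also bounds $x=M^{-1}(q-tf(x))$ in terms of $\|q\|$. Hence $F$ is proper, and it is onto by homotopy invariance of the degree.

Next, $x_\mu^-$ solves SCLCP$(M,q-Mx_\mu^+)$ with slack $y_\mu=f(x_\mu)$. These data are bounded and the solution map is continuous, so $y_\mu$ is bounded. Therefore $x_\mu^+=(y_\mu/\mu)^k=O(\mu^{-k})$, and both remaining assertions follow. □

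A nonsingular M-matrix stays one when a nonnegative diagonal matrix is added. We now prove a counterpart for second-order cones in two lemmas.

**Lemma 3.4.** *Let $V$ be simple of rank two. Let $S$ be a positive stable Z-transformation with $\langle c,Sc\rangle\ge0$ for every primitive idempotent $c$. Then $S+L_a$ is positive stable for every $a\in K$.*

*Proof.* **Step 1: $a>0$.** Put $S_t=S+tL_a$. If the claim fails, there is a least $T\in(0,1]$ with $\tau(S_T)=0$. The transformation $A=S_T$ satisfies
$$\langle c,Ac\rangle\ge T\langle a,c\rangle>0\quad\text{for all primitive idempotents }c. \tag{3.1}$$
Choose $\ell\in K\setminus\{0\}$ with $A^T\ell=0$. For $0\le t<T$, the vector $h_t=S_t^{-1}e$ lies in $K$, and
$$0<\langle\ell,e\rangle=\langle\ell,S_th_t\rangle=-(T-t)\langle a,\ell\circ h_t\rangle .$$
Thus $\|h_t\|\to\infty$ as $t\uparrow T$. A limit point $h\in K$ of $h_t/\|h_t\|$ satisfies $Ah=0$ and $\langle a,\ell\circ h\rangle\le0$. Since $\langle h,Ah\rangle=\langle\ell,A\ell\rangle=0$, (3.1) forces $h>0$ and $\ell>0$.

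We may therefore regard $h$ and $\ell$ as positive definite matrices in a subalgebra $\mathcal S^2$. The matrix $\ell\circ h$ has positive trace, but it is not positive definite because $\langle a,\ell\circ h\rangle\le0$. Hence $w^T\ell hw=0$ for some unit vector $w\in\mathbb R^2$. Define
$$h'=\frac{hww^Th}{w^Thw},\qquad\ell'=\frac{\ell ww^T\ell}{w^T\ell w},\qquad c=e-ww^T .$$
Then $h',\ell'\in K$ and $\langle\ell',h'\rangle=0$. The matrices $h-h'$ and $\ell-\ell'$ are nonzero, positive semidefinite and annihilate $w$. So they equal $sc$ and $s'c$ with $s,s'>0$. Using $Ah=0$, $A^T\ell=0$ and the Z-property, we obtain
$$ss'\langle c,Ac\rangle=\langle\ell-\ell',A(h-h')\rangle=\langle\ell',Ah'\rangle\le0 .$$
This contradicts (3.1).

**Step 2: $a\ge0$.** Suppose $(S+L_a)h=\tau h$ with $\tau\le0$ and $h\in K\setminus\{0\}$. If $h$ is on the boundary of $K$, then $\langle h,Sh\rangle\ge0$, so $\langle h,L_ah\rangle=0$. As $L_a$ is positive semidefinite, $L_ah=0$. Then $Sh=\tau h$, which is impossible. Hence $h>0$.

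The map $Jx=\operatorname{tr}(x)e-x$ exchanges the two eigenvalues of $x$. It preserves $K$ and its interior, and $\langle c,Jc\rangle=0$ for primitive $c$. Thus $S-\varepsilon J$ satisfies the hypotheses of the lemma for small $\varepsilon>0$. By Step 1,
$$B=S-\varepsilon J+L_{a+\varepsilon'e}$$
is positive stable for every $\varepsilon'>0$. But $Bh=(\tau+\varepsilon')h-\varepsilon Jh<0$ for small $\varepsilon'$. Since $B^{-1}(K)\subset K$, this gives $h\le0$, a contradiction. □

Call a Z-transformation *facially stable* if it satisfies conclusion (ii) of Lemma 3.2.

**Lemma 3.5.** *Suppose that every simple factor of $V$ has rank at most two. If $M$ is facially stable, then so is $M+L_a$ for every $a\in K$.*

*Proof.* Adding the components of $a$ one at a time, we may assume that $V=U\times W$ with $U$ simple and $a\in U$. Let $S$ be the Schur complement of $M$ on $U$, with $S=M$ if $W=0$. By Lemma 2.2, $S$ is a positive stable Z-transformation.

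Let $c\in U$ be a primitive idempotent and let $e_W$ be the unit of $W$. For $\varepsilon>0$, the transformation $M_{c+e_W}+\varepsilon I$ on $\mathbb Rc\times W$ is positive stable. Its Schur complement on $\mathbb Rc$ is therefore positive. Letting $\varepsilon\downarrow0$ gives $\langle c,Sc\rangle\ge0$. Hence $S+L_a$ is positive stable, by Lemma 3.4 if $U$ has rank two and trivially if $U=\mathbb R$. By Lemma 2.2, $M+L_a$ is positive stable.

Now let $c\ne0$ be any idempotent of $V$. The simple factors of $V_c$ have rank at most two, $M_c+\varepsilon I$ is facially stable on $V_c$, and $(M+L_a)_c=M_c+L_{P(c)a}$. What we have just proved gives $\tau((M+L_a)_c)>-\varepsilon$ for every $\varepsilon>0$. □

**Theorem 3.6.** *Suppose that $V$ has at most two simple factors of rank two and none of higher rank. Let $M$ be a Z-transformation with the GUS property, and let $0<k\le1/2$. Then $F$ is a $C^1$ diffeomorphism of $V$ for every $\mu>0$.*

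*Proof.* Here $\alpha\ge2$, so $F$ is $C^1$, and it is proper by Theorem 3.3. By Hadamard's global inverse theorem, it suffices to prove $\det(M+f'(x))>0$ for all $x$.

**Step 1: splitting the derivative.** In a factor of rank two, write $x=\lambda_1c+\lambda_2c'$ with $\lambda_1\ge\lambda_2$. Abbreviate (2.3) by $d_1=d_{11}$, $d_2=d_{22}$ and $d=d_{12}$. Since $\varphi'$ is nonnegative, nondecreasing and convex,
$$0\le d_2\le d\le d_1,\qquad\delta:=d_1+d_2-2d\ge0 .$$
In this factor we therefore have
$$f'(x)=L_a+\delta\,c\otimes c,\qquad a=(2d-d_2)c+d_2c'\ge0 .$$

If $\delta>0$, then $\lambda_1>\max(\lambda_2,0)$, and we claim that $d_1d_2<d^2$. This is clear if $\lambda_2\le0$, since then $d_2=0<d$. Otherwise write $\lambda_{1,2}=m\exp(\pm s)$ with $m,s>0$, and observe that
$$\frac{d}{\sqrt{d_1d_2}}=\frac{\sinh\alpha s}{\alpha\sinh s}>1 .$$
The claim gives $d>d_2$ and $\delta d_2<(d-d_2)^2$. Thus
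$$\sigma:=\frac{d_2}{(d-d_2)^2}<\frac1\delta\qquad\text{whenever }\delta>0. \tag{3.2}$$

In a factor of rank one, $f'(x)$ is a nonnegative scalar. Altogether,
$$f'(x)=L_a+\sum_j\delta_j\,c_j\otimes c_j,$$
where $a\in K$, each $\delta_j$ is positive, and the sum has at most two terms.

**Step 2: the determinant.** By Lemmas 3.2 and 3.5, $A=M+L_a$ is positive stable. Hence $\det A>0$ and $n_{ij}=\langle c_i,A^{-1}c_j\rangle\ge0$. If the sum is empty we are done. If it has one term, the determinant is $(1+\delta_1n_{11})\det A>0$.

Suppose that it has two terms. For $t_1,t_2>0$,
$$\det\Big(A+\sum_j t_jc_j\otimes c_j\Big)=t_1t_2\det A\,\big[(n_{11}+t_1^{-1})(n_{22}+t_2^{-1})-n_{12}n_{21}\big]. \tag{3.3}$$
For small $\varepsilon>0$, perturb $a$ to $a^\varepsilon$ as follows. In factors of rank one, add $\varepsilon$. In each of the two factors of rank two, put
$$b=d_2+\varepsilon,\qquad a^\varepsilon=(2d-b)c+bc',\qquad t^\varepsilon=(d-b)^2/b .$$
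In that factor, $L_{a^\varepsilon}+t^\varepsilon c\otimes c$ acts on $V_{11},V_{22},V_{12}$ as $d^2/b$, $b$, $d$. It thus equals $P(db^{-1/2}c+b^{1/2}c')$. Consequently
$$L_{a^\varepsilon}+\sum_jt_j^\varepsilon c_j\otimes c_j=P(w)\quad\text{for some }w>0 .$$

Apply Lemma 3.2(i), use (3.3) with $M+L_{a^\varepsilon}$ in place of $A$, and let $\varepsilon\downarrow0$. Since $1/t_j^\varepsilon\to\sigma_j$, we get
$$(n_{11}+\sigma_1)(n_{22}+\sigma_2)\ge n_{12}n_{21}.$$
Both factors on the left are nonnegative. By (3.2), the bracket in (3.3) is strictly positive at $t_j=\delta_j$. □

We turn to the counterexamples, all of which start from the following construction.

**Lemma 3.7.** *Let $V$ be simple, and let $p,\ell\in K$ be linearly independent unit vectors with $p+\ell>0$. Let $D$ be self-adjoint with $\langle\ell,Dp\rangle<0$. Write $h=sp+t\ell+h^\perp$ with $h^\perp$ orthogonal to $p$ and $\ell$, and define $S$ by*
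$$\langle\tilde h,Sh\rangle=\tilde ss+\tilde tt-R\,\tilde ts+\nu^{-1}\langle\tilde h^\perp,h^\perp\rangle .$$
*There is $R>0$ such that the following hold for all sufficiently small $\nu>0$.*

(i) *If $h\ne0$ and $\langle h,Sh\rangle\le0$, then, after replacing $h$ by $-h$ if necessary, $h>0$ and $\langle p,Sh\rangle>0$. In particular, $S$ is nonreversing.*

(ii) *$\det S>0$ and $\det(S+D)<0$.*

(iii) *If $\langle p,\ell\rangle=0$, then $S$ is a Z-transformation.*

*Proof.* For (ii), use the basis consisting of $p$, $\ell$ and an orthonormal basis of their orthogonal complement. The determinant of a transformation has the same sign as that of its bilinear form in this basis. For $S$ the latter is $\nu^{2-\dim V}>0$. For $S+D$, after multiplication by $\nu^{\dim V-2}$, it tends as $\nu\downarrow0$ to
$$(1+\langle p,Dp\rangle)(1+\langle\ell,D\ell\rangle)-\langle\ell,Dp\rangle^2+R\langle\ell,Dp\rangle .$$
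Fix $R$ so large that this number is negative.

In (i) we have $s^2+t^2+\nu^{-1}\|h^\perp\|^2\le Rst$. Hence $st>0$, and we may assume $s,t>0$. With $m=\max(s,t)$, the inequality gives $\min(s,t)\ge m/R$ and $\|h^\perp\|\le m\sqrt{\nu R}$. Therefore
$$h\ge m\big(R^{-1}(p+\ell)-\sqrt{\nu R}\,e\big)>0$$
once $\nu$ is small. Moreover $\langle p,Sh\rangle=s>0$, so $Sh\le0$ is impossible.

In (iii), $S=\nu^{-1}I-(\nu^{-1}-1)(p\otimes p+\ell\otimes\ell)-R\,\ell\otimes p$. For $\nu\le1$, this is a multiple of $I$ minus a cone-preserving map. □

To apply the lemma, we work in a subalgebra $\mathcal S^r$ of a simple algebra of rank $r$. Take $x=\operatorname{diag}(1,-\beta_2,\dots,-\beta_r)$ with all $\beta_i>0$. For $\xi,\eta\in\mathbb R^r$ and $z_i=\xi_i\eta_i$, formula (2.3) gives
$$\langle\eta\eta^T,f'(x)\,\xi\xi^T\rangle=\mu\Big(\alpha z_1^2+2z_1\sum_{i\ge2}\frac{z_i}{1+\beta_i}\Big). \tag{3.4}$$
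Every $z$ with $\sum z_i=0$ comes from an orthogonal pair $\xi,\eta$. Thus the first obstruction is a failure of conditional positivity of the Loewner matrix $(d_{ij})$. For powers on $(0,\infty)$, that property was studied by Bhatia and Sano [1].

**Theorem 3.8.** *Let $V$ be simple of rank $r$, and let $\mu,k>0$. Suppose that $r\ge3$, or that $r=2$ and $k>1/2$. Then there is a nonreversing Z-transformation $M$ for which $F$ is not injective.*

*Proof.* If $r=2$ and $\alpha<2$, take $z=(1,-1)$. Then (3.4) equals $\mu(\alpha-2/(1+\beta_2))$, which is negative for small $\beta_2$.

If $r\ge3$, take $\beta_2=1$, $\beta_3=3$ and $z=(1,-1-t,t,0,\dots,0)$. Then (3.4) equals $\mu(\alpha-1-t/2)$, which is negative for large $t$.

In both cases, normalization gives orthogonal primitive idempotents $p,\ell_0$ with $\langle\ell_0,f'(x)p\rangle<0$. Let $\ell$ be the unit vector along $\ell_0+\varepsilon(e-p)$. For small $\varepsilon>0$ we have $\langle p,\ell\rangle=0$, $p+\ell>0$ and $\langle\ell,f'(x)p\rangle<0$. Apply Lemma 3.7 with $D=f'(x)$, put $M=S$, and use Lemma 2.3. □

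For $k\le1/2$ this argument fails in rank two, where $p$ and $\ell$ can no longer be taken orthogonal. The resulting $S$ is then only a rank-one perturbation of a Z-transformation. The idea of the next proof is that two further cones can generate this perturbation inside a Z-transformation.

**Theorem 3.9.** *Let $V=V_1\times V_2\times V_3$, where each $V_j$ is simple of rank two. Let $\mu>0$ and $0<k\le1/2$. Then there is a nonreversing Z-transformation $M$ for which $F$ is not injective.*

*Proof.* **Step 1: a nonreversing segment on $V_1$.** In (3.4) take $x_1=\operatorname{diag}(1,-1)$, $\xi=(1,b)$ and $\eta=(1,-b)$ with $b^2>\alpha$. The value is $\mu(\alpha-b^2)<0$. Normalizing gives distinct primitive idempotents $p,\ell$, so $p+\ell>0$. Let $S$ be given by Lemma 3.7 with $D=D_1:=f'(x_1)$, and put
$$S_0=\nu^{-1}(I-p\otimes p)+\sigma\,p\otimes p .$$
The map $S_0-S$ vanishes on $\{p,\ell\}^\perp$ and has range in $\operatorname{span}\{p,\ell\}$. With $\gamma=\langle p,\ell\rangle\in[0,1)$, its bilinear form in the basis $p,\ell$ has matrix
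$$\begin{pmatrix}\sigma-1&\sigma\gamma\\ \sigma\gamma+R&\nu^{-1}(1-\gamma^2)+\sigma\gamma^2-1\end{pmatrix}.$$
The determinant is nonpositive at $\sigma=1$, and it is positive at $\sigma=2$ if $\nu$ is small. Fix such a $\nu\le1/2$, small enough also for Lemma 3.7. Then fix $\sigma\in[1,2]$ at which the determinant vanishes. Now $S_0$ is a positive definite Z-transformation, and
$$S=S_0+(u_2-u_3)\otimes(v_2-v_3)$$
for some $u_2,u_3,v_2,v_3$ in the cone of $V_1$.

Every $S_\rho=(1-\rho)S_0+\rho S$ with $0\le\rho\le1$ is nonreversing. Indeed, if $h\ne0$ and $\langle h,S_\rho h\rangle\le0$, then $\langle h,Sh\rangle\le0$. By Lemma 3.7(i) we may assume $h>0$ and $\langle p,Sh\rangle>0$. Also $\langle p,S_0h\rangle=\sigma\langle p,h\rangle>0$. So $S_\rho h\le0$ is impossible.

**Step 2: the factors $V_2$ and $V_3$.** For $j=2,3$, fix a Jordan frame $\{p_j,\ell_j\}$ of $V_j$. Let $E_j$ be the identity on its span and $\omega^{-1}I$ on the orthogonal complement, where $0<\omega<1/64$. As in Lemma 3.7(iii), $E_j$ is a Z-transformation. We claim that for $h\in V_j$ and $m\in\mathbb R$,
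$$(h,\,E_jh-2mp_j)\in\mathcal R\quad\Longrightarrow\quad\langle\ell_j,h\rangle=-\theta m\ \text{ for some }\theta\in[-\tfrac12,1], \tag{3.5}$$
and that $h=0$ if $m=0$.

The case $m=0$ holds because $E_j$ is positive definite. Otherwise, scale so that $m=1$ and write $h=sp_j+t\ell_j+h^\perp$. The inner product condition in $\mathcal R$ reads
$$(s-1)^2+t^2+\omega^{-1}\|h^\perp\|^2\le1 .$$
Hence $t\ge-1$. If $t>1/2$, then $s\ge t^2/2>1/8$ and $\|h^\perp\|<1/8$, so $h>0$. This would force $E_jh-2p_j\le0$, although its inner product with $\ell_j$ is $t>0$. Thus $t\le1/2$, proving (3.5).

**Step 3: the transformation $M$.** Let $0<\varepsilon<1$ and $\kappa=\sqrt{1-\varepsilon^2}$. For $h=(h_1,h_2,h_3)$ put
$$t_j=\langle\ell_j,h_j\rangle,\qquad m_2=\kappa t_3+\varepsilon\langle v_2,h_1\rangle,\qquad m_3=\kappa t_2+\varepsilon\langle v_3,h_1\rangle,$$
and define
$$Mh=\big(S_0h_1-\varepsilon(t_2u_2+t_3u_3),\ \ E_2h_2-2m_2p_2,\ \ E_3h_3-2m_3p_3\big).$$
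This is a block diagonal Z-transformation minus a cone-preserving map, hence a Z-transformation.

Suppose that $t_j=-\theta_jm_j$ for $j=2,3$, with $\theta=(\theta_2,\theta_3)\in[-\frac12,1]^2$. Put $\Delta=1-\kappa^2\theta_2\theta_3\ge\varepsilon^2$. Solving the two equations gives
$$t_2=-\frac{\varepsilon\theta_2}{\Delta}\langle v_2-\kappa\theta_3v_3,h_1\rangle,\qquad t_3=-\frac{\varepsilon\theta_3}{\Delta}\langle v_3-\kappa\theta_2v_2,h_1\rangle. \tag{3.6}$$
Hence $(Mh)_1=T(\theta)h_1$, where
$$T(\theta)=S_0+\frac{\varepsilon^2}{\Delta}\big[\theta_2\,u_2\otimes v_2+\theta_3\,u_3\otimes v_3-\kappa\theta_2\theta_3(u_2\otimes v_3+u_3\otimes v_2)\big].$$

The numbers $1-\theta_2$, $1-\theta_3$ and $1-\kappa\theta_2\theta_3$ all lie in $[0,2\Delta]$. To see this, note that they are at most $\Delta$ if $\theta_2,\theta_3\ge0$. Otherwise they are at most $3/2$, while $\Delta\ge3/4$. It follows that
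$$\|T(\theta)-S_{\varepsilon^2/\Delta}\|\le C\varepsilon^2,$$
with $C$ depending only on the $u_j$ and $v_j$.

The segment $\{S_\rho\}$ is compact and lies in the open set of nonreversing transformations. Moreover, $\varepsilon^2/\Delta=1$ at $\theta=(1,1)$, and $\det(S+D_1)<0$. We can therefore fix $\varepsilon$, independently of $\omega$, so that
$$T(\theta)\text{ is nonreversing for all }\theta\in[-\tfrac12,1]^2,\qquad\det(T(1,1)+D_1)<0. \tag{3.7}$$

Now let $(h,Mh)\in\mathcal R$. By (3.5), $t_j=-\theta_jm_j$ for some $\theta\in[-\frac12,1]^2$. By (3.7), $h_1=0$. Then (3.6) gives $t_j=0$, so $m_j=0$, and Step 2 gives $h_j=0$. Thus $M$ is nonreversing. By Lemmas 2.4 and 3.2, $\det M>0$.

**Step 4: a negative Jacobian.** For $j=2,3$, choose a primitive idempotent $c_j\in V_j$ with $\langle c_j,p_j\rangle=\langle c_j,\ell_j\rangle=1/2$. For $\lambda,\lambda'>0$ put
$$x_j=\lambda c_j-\lambda'(e_j-c_j),\qquad D_j=f'(x_j),\qquad\theta_j=-2\langle\ell_j,(E_j+D_j)^{-1}p_j\rangle,$$
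where $e_j$ is the unit of $V_j$. As $\lambda'\to\infty$, (2.3) shows that $D_j\to d\,c_j\otimes c_j$ with $d=\mu\alpha\lambda^{\alpha-1}$. We have
$$\langle\ell_j,E_j^{-1}p_j\rangle=0,\qquad\langle p_j,E_j^{-1}c_j\rangle=\langle\ell_j,E_j^{-1}c_j\rangle=\tfrac12,\qquad\langle c_j,E_j^{-1}c_j\rangle=\tfrac{1+\omega}2 .$$
The Sherman–Morrison formula then yields
$$\theta_j\longrightarrow\frac{d}{2+d(1+\omega)}<1 .$$
Since $\alpha>1$, we can make $\theta$ arbitrarily close to $(1,1)$ from below by taking $\omega$ small, $\lambda$ large, and then $\lambda'$ large.

Let $x=(x_1,x_2,x_3)$, which is invertible. The last two block equations of $(M+f'(x))h=0$ imply $t_j=-\theta_jm_j$, so block elimination gives
$$\det(M+f'(x))=\det(E_2+D_2)\,\det(E_3+D_3)\,\Delta\,\det(T(\theta)+D_1).$$
The first three factors are positive. The last is negative for $\theta$ near $(1,1)$, by (3.7). Lemma 2.3 completes the proof. □

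We can now give the classification.

**Theorem 3.10.** *Let $V$ be a Euclidean Jordan algebra, and fix $\mu,k>0$. The following are equivalent.*

(a) *For every Z-transformation $M$ with the GUS property and every $q\in V$, equation (2.2) has exactly one solution.*

(b) *Either all simple factors of $V$ have rank one, or else $k\le1/2$ and $V$ has at most two simple factors of rank two and none of higher rank.*

*If (b) fails, then (a) fails for some $M$ for which the solution map of (2.1) is globally Lipschitz.*

*Proof.* Assume (b). Solutions exist by Theorem 3.3. If all factors have rank one, then
$$F(x)-F(x')=(M+L_a)(x-x'),$$
where the entries of $a\ge0$ are difference quotients of $\varphi$. Lemmas 3.2 and 3.5 show that $F$ is injective. In the other case, apply Theorem 3.6.

If (b) fails, then Theorem 3.8 applies to one factor of $V$, or Theorem 3.9 applies to three factors. Extend the resulting transformation by the identity on the remaining factors. The extension is a nonreversing Z-transformation for which $F$ is not injective. Lemma 2.4 gives the GUS property and the Lipschitz continuity. □

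**Remark 3.11.** The Z-property cannot be removed from Theorem 3.6, even for a single second-order cone. The transformation $S$ in Step 1 of the proof of Theorem 3.9 can be constructed for every $k>0$. It has the GUS property, but $S+f$ is not injective by Lemmas 3.7 and 2.3.

**Remark 3.12.** In rank at least three, another scalar penalty function does not help. Let $\varphi$ be continuous, zero on $(-\infty,0]$, and positive and $C^1$ on $(0,\infty)$. For the data used in the proof of Theorem 3.8, the left side of (3.4) becomes $\varphi'(1)-\varphi(1)(1+t/2)$. This is negative for large $t$, and the rest of that proof is unchanged.

## 4 Conclusion

We have determined the symmetric cones and exponents for which the power penalty equation inherits unique solvability from the SCLCP, for all Z-transformations. Apart from the orthant, this happens only for $k\le1/2$ and at most two second-order cones. In those cases the strong monotonicity assumed in [15] can be replaced by the GUS property itself.

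Our counterexamples concern a fixed penalty parameter and a suitably chosen $q$. For fixed $q$, Theorem 3.3 shows that all penalized solutions, with sign reversed, still converge to the solution of the SCLCP. For an individual transformation outside the cases of Theorem 3.10(b), it remains to describe the set of exponents for which the penalized equation is uniquely solvable.

## References

[1] R. Bhatia and T. Sano, Loewner matrices and operator convexity, *Math. Ann.* 344 (2009) 703–716.

[2] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[3] M.S. Gowda and R. Sznajder, Automorphism invariance of P and GUS properties of linear transformations on Euclidean Jordan algebras, *Math. Oper. Res.* 31 (2006) 109–123.

[4] M.S. Gowda, R. Sznajder and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.* 393 (2004) 203–232.

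[5] M.S. Gowda and J. Tao, Z-transformations on proper and symmetric cones, *Math. Program.* 117 (2009) 195–221.

[6] Z. Hao, C.T. Nguyen and J.-S. Chen, An approximate lower order penalty approach for solving second-order cone linear complementarity problems, *J. Global Optim.* 83 (2022) 671–697.

[7] Z. Hao, Z. Wan and X. Chi, A power penalty method for second-order cone linear complementarity problems, *Oper. Res. Lett.* 43 (2015) 137–142.

[8] A. Korányi, Monotone functions on formally real Jordan algebras, *Math. Ann.* 269 (1984) 73–76.

[9] C.T. Nguyen, J.H. Alcantara, Z. Hao and J.-S. Chen, Smoothing penalty approach for solving second-order cone complementarity problems, *J. Global Optim.* 91 (2025) 39–58.

[10] I.W. Sandberg and A.N. Willson, Jr., Some theorems on properties of DC equations of nonlinear networks, *Bell System Tech. J.* 48 (1969) 1–34.

[11] H. Schneider and M. Vidyasagar, Cross-positive matrices, *SIAM J. Numer. Anal.* 7 (1970) 508–519.

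[12] D. Sun and J. Sun, Löwner's operator and spectral functions in Euclidean Jordan algebras, *Math. Oper. Res.* 33 (2008) 421–445.

[13] S. Wang and X.Q. Yang, A power penalty method for linear complementarity problems, *Oper. Res. Lett.* 36 (2008) 211–214.

[14] W.H. Yang and X. Yuan, The GUS-property of second-order cone linear complementarity problems, *Math. Program.* 141 (2013) 295–317.

[15] H. Zhai, Y. Li, Q. Meng, L. Kong and J. Tao, A power penalty method for linear complementarity problems over symmetric cones, *Pac. J. Optim.* 13 (2017) 365–374.
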